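# A Classification of Indifference Axioms for Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Shakerinava and Ravanbakhsh derived three nested classes of utilities on trajectories (path-oblivious, additive and memoryless) from three axioms. We ask which classes other axioms could have produced. We answer this for *indifference axioms*, which declare two lotteries built from trajectory variables to be equivalent for all values of the variables. In finite-horizon problems, these axioms form a single chain. Its first two nontrivial members are path-obliviousness and additivity, and every weaker member admits preferences whose optimal policies need exponentially many memory states. In continuing problems, the axioms define exactly five classes of memoryless preferences. If they may also require trajectories to have equal durations, there are exactly fourteen. These are built from ten types of objective, among them goal seeking, shortest paths, total reward, discounted reward and exponential utility. An axiom that holds for one preference holds for every preference of the same type.

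## 1 Introduction

Utility theory justifies an objective by deriving it from assumptions about preferences. The axioms of von Neumann and Morgenstern (1947) (VNM) lead to expected utility. Shakerinava and Ravanbakhsh (2022) applied this method to the reward hypothesis of reinforcement learning. Their memorylessness axiom gives every transition a reward and a multiplier on the future. Additivity removes the multipliers, and path-obliviousness reduces the rewards to differences of a potential.

These three axioms were chosen from infinitely many candidates. Are there other levels in the hierarchy? Is the sum of rewards a distinguished objective, or would a slightly different axiom have led somewhere else?

To make the question precise, we consider all rules of the form "however these trajectories are chosen, these two lotteries are equivalent". A rule may involve any finite number of trajectories and any real probabilities. Additivity and path-obliviousness can both be written in this way. We determine every class of preferences that a set of such rules can define, in the two standard settings of reinforcement learning.

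With a finite horizon the classes form a chain, and additivity is its last member that guarantees memoryless optimal policies. In continuing problems there are only finitely many classes of memoryless preferences, and their building blocks are familiar objectives (Figure 1).

```
                  memoryless (M)
                  /            \
    discounted reward (D)     exponential (E)
            |          \    /        |
            |          /    \        |
      total reward (A)       discounted goal (DG)
                  \           /         \
               shortest path (S)     discounted time (DT)
                  /           \         /
             goal (G)          time (T)
                  \           /
                 indifferent (Z)
```

*Figure 1. The ten types of memoryless preference in a continuing problem. An indifference axiom that holds for one preference holds for all preferences of the same or a lower type.*

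Section 2 recalls the framework and Section 3 defines indifference axioms. Section 4 treats finite-horizon problems and Section 5 treats continuing ones. Section 6 reviews earlier work and Section 7 discusses the hypotheses. The main text compares lotteries with a common start state, as an agent does when it makes a decision. Appendix A allows different start states and finds exactly twelve classes.

## 2 Background

We regard a *Controlled Markov Process* (CMP) as a countable directed multigraph. Its vertices are states and its edges are the transitions of positive probability. A *trajectory* $\tau$ is a finite path, of length $|\tau|$, and a *loop* is a trajectory that ends where it starts. Concatenation is written $\tau\sigma$. As in Shakerinava and Ravanbakhsh (2022), all empty trajectories count as one outcome $\epsilon$.

A *lottery* is a finitely supported distribution over trajectories. A *VNM preference* ranks lotteries by the expectation of a utility $u$, which we normalize by $u(\epsilon)=0$. It is *memoryless* if $\tau L\succsim\tau M\iff L\succsim M$ whenever $L$ and $M$ start where $\tau$ ends.

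**Theorem 2.1** (Shakerinava and Ravanbakhsh, 2022). *A VNM preference is memoryless if and only if there are positive multipliers $m(t)$ on transitions such that*
$$u(\tau\sigma)=u(\tau)+m(\tau)u(\sigma),\tag{1}$$
*where $m(\tau)$ is the product of the multipliers along $\tau$.*

Let $\beta$ be a positive function of states. *Rescaling* by $\beta$ replaces $u(\tau)$ with $\beta(s)u(\tau)$ for every $\tau$ from $s$ to $s'$. It changes no comparison between lotteries with a common start. It also preserves (1), with new multipliers $\beta(s)m(\tau)/\beta(s')$.

## 3 Indifference Axioms

An axiom must first say how its trajectories fit together. We record this in a graph.

**Definition 3.1.** A *pattern* is a finite directed multigraph with a root from which all vertices are reachable, together with a partition of its edges into *duration classes*. It is *untimed* if every class is a single edge.

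An *instance* $\iota$ in a CMP assigns a state to each vertex, and a trajectory with the corresponding endpoints to each edge. Edges in one class receive trajectories of equal length. States may coincide and trajectories may be empty.

An *indifference axiom* is a pattern with two lotteries $L,M$ over its paths from the root. A preference *satisfies* the axiom if $\iota L\approx\iota M$ for every instance $\iota$.

We identify the axiom with the formal sum $\alpha=L-M=\sum_p\alpha_p\,p$, so that it reads $u(\iota\alpha)=0$. Up to scaling, any finite sum with $\sum_p\alpha_p=0$ arises in this way. For a function $f$ of paths, put $\alpha(f)=\sum_p\alpha_pf(p)$.

**Example 3.2.** Let $a,b$ be parallel edges followed by an edge $c$. The axiom $a-b$ says that the route does not matter. The axiom $(a-b)(c-\epsilon)$ says
$$\tfrac12\,ac+\tfrac12\,b\approx\tfrac12\,bc+\tfrac12\,a.$$
These are path-obliviousness and additivity for a common start state. If $a$ and $b$ are placed in one duration class, the second axiom also holds for discounted rewards.

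The original forms of those two axioms are also indifferences. They assert, for all $N,K,p$, that $pL+(1-p)N\succsim pM+(1-p)K$ is unaffected when $L,M$ are replaced by certain lotteries $L',M'$. Take $p=\frac12$, first with $(N,K)=(M,L)$ and then with $(N,K)=(M',L')$. This shows that the assertion is equivalent to $u(L)-u(M)=u(L')-u(M')$.

Unlike memorylessness (Pitis, 2023), an indifference axiom passes from several utilities to their weighted sums.

Finitely many axioms are always equivalent to one: join the patterns at their roots and add the formal sums. Each summand is recovered by sending the other patterns to the root state and their edges to $\epsilon$.

For a path $p$ from the root, let $v(p)$ be its last vertex. Let $n(p)$ be the vector counting its uses of each edge, and $d(p)$ the vector counting its uses of each duration class. We will often use the identity
$$\mathbf 1[v(p)=v]=\mathbf 1[v=\text{root}]+\sum_{e\text{ into }v}n_e(p)-\sum_{e\text{ out of }v}n_e(p).\tag{2}$$

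## 4 Finite-Horizon Decision Making

A CMP is *acyclic* if it has no nonempty loop. This covers finite-horizon problems in which time is part of the state. In this section we do not assume memorylessness.

Consider $k$ consecutive pairs of parallel edges $a_i,b_i$, possibly followed by an edge $c$. Define the untimed axioms
$$X_{2k-1}=(a_1-b_1)\cdots(a_k-b_k),\qquad X_{2k}=(a_1-b_1)\cdots(a_k-b_k)(c-\epsilon).$$
Thus $X_0$ is total indifference, and $X_1,X_2$ are the axioms of Example 3.2.

**Definition 4.1.** A utility on an acyclic CMP has *order at most $2k$* if, for every start state $s$, it can be written as
$$u(\tau)=\sum_{F\subseteq\tau,\ |F|\le k}R_s(F),$$
where $F$ ranges over sets of transitions. It has *order at most $2k+1$* if this holds with coefficients that may also depend on the last state of $\tau$.

Order 1 is a utility of the final state, and order 2 is a sum of rewards. At order 3 the rewards may depend on the final state. At order 4 pairs of transitions may interact.

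**Theorem 4.2** (Chain theorem). *For every set $\Sigma$ of untimed indifference axioms there is a unique $j\in\{0,1,2,\dots,\infty\}$ such that the following are equivalent for all VNM preferences on all acyclic CMPs:*

1. *The preference satisfies $\Sigma$.*
2. *It satisfies $X_j$.*
3. *Its utility has order at most $j$.*

*For $j=\infty$ the last two conditions are vacuous. Different values of $j$ give different classes, even among memoryless preferences.*

*Proof.* In an acyclic CMP, an instance sends every edge that lies on a cycle of the pattern to $\epsilon$. Contracting those edges gives an equivalent axiom, so we may assume that all patterns are acyclic.

Let $\mathbf 1_F$ indicate that a path contains the edge set $F$. On a given pattern, let $V_{2k}$ be spanned by the $\mathbf 1_F$ with $|F|\le k$. Let $V_{2k+1}$ be spanned by their products with the functions $\mathbf 1[v(p)=v]$. By (2), $V_0\subseteq V_1\subseteq\cdots$. A path is determined by its edge set, so these spaces eventually contain all functions of paths.

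The *rank* of $\alpha$ is the largest $j$ such that $\alpha$ vanishes on $V_j$, and it is $\infty$ if $\alpha=0$. Let $j$ be the least rank in $\Sigma$. If no rank is finite, then $\Sigma$ is vacuous and we take $j=\infty$. Otherwise we prove three implications.

**(1) implies (2).** Take $\alpha\in\Sigma$ of rank $j$, and order its vertices so that all edges point forward. Fix an instance of $X_j$, with trajectories $a_i,b_i$ from $s_{i-1}$ to $s_i$. We express it as a linear combination of instances of $\alpha$.

Suppose first that $j=2k-1$. Some $F$ with $|F|\le k$ has $\alpha(\mathbf 1_F)\ne0$. Here $|F|=k$, because smaller sets give functions in $V_j$. The set $F$ lies on a path, so list it in path order as $e_1,\dots,e_k$. Define the *level* of a vertex as the number of $i$ for which it comes at or after the head of $e_i$. The root has level $0$, no edge lowers the level, and $e_i$ goes from level $i-1$ to level $i$.

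For $B\subseteq\{1,\dots,k\}$, define an instance $\iota_B$ as follows. Vertices of level $i$ go to $s_i$. An edge from level $i$ to level $i'$ goes to $b_{i+1}\cdots b_{i'}$, which is empty if $i=i'$. The only exception is that $e_i$ goes to $a_i$ when $i\in B$.

If a path omits $e_i$, its image does not depend on whether $i\in B$. If it contains $F$, its image is the product of the chosen $a_i$ and $b_i$. Therefore
$$\sum_B(-1)^{k-|B|}\iota_B\alpha=\alpha(\mathbf 1_F)\,(a_1-b_1)\cdots(a_k-b_k).$$
Applying $u$ proves $X_j$.

Now suppose that $j=2k$. There are $F$ and $v$ with $\alpha(\mathbf 1_F\mathbf 1[v(p)=v])\ne0$, and again $|F|=k$. For this $F$, take the last such $v$. Since $\alpha(\mathbf 1_F)=0$, some earlier vertex also gives a nonzero value. Hence $v$ comes strictly after the head of $e_k$, or after the root if $k=0$.

Define levels as before, but give level $k+1$ to $v$ and all later vertices. Form the alternating sum once with $b_{k+1}=c$ and once with $b_{k+1}=\epsilon$, sending the new level to the last state of $b_{k+1}$. Paths ending before $v$ cancel in the difference of the two sums. What remains is
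$$\alpha\big(\mathbf 1_F\mathbf 1[v(p)\ge v]\big)\,(a_1-b_1)\cdots(a_k-b_k)(c-\epsilon).$$
The coefficient is nonzero by the choice of $v$, so $X_j$ holds.

**(2) implies (3).** We prove this by induction on $j$, for any function $f$ on the trajectories from one state $s$ that vanishes on the instances of $X_j$ rooted at $s$. For $j=0$, the function is constant. For $j=1$, it depends only on the last state.

Let $j\ge2$. Choose a trajectory $\sigma_x$ from $s$ to each reachable state $x$, with $\sigma_s=\epsilon$. For a transition $t$ from $x$ to $y$, put
$$f_t(\rho)=f(\sigma_xt\rho)-f(\sigma_y\rho).$$
Since $X_j=(a_1-b_1)X_{j-2}$, the function $f_t$ satisfies $X_{j-2}$ at $y$. It therefore has order at most $j-2$. For a trajectory through $s=s_0,s_1,\dots,s_\ell$, telescoping gives
$$f(t_1\cdots t_\ell)=f(\epsilon)+\sum_{i=1}^\ell\Big[f(\sigma_{s_i})-f(\sigma_{s_{i-1}})+f_{t_i}(t_{i+1}\cdots t_\ell)\Big].$$
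The difference $f(\sigma_{s_i})-f(\sigma_{s_{i-1}})$ is a reward for $t_i$. Expanding $f_{t_i}$ assigns coefficients to sets of transitions whose first member is $t_i$. In an acyclic CMP that member is determined by the set. So $f$ has order at most $j$.

**(3) implies (1).** Fix an instance $\iota$. No trajectory repeats a transition, so
$$\mathbf 1[t\in\iota p]=\sum_{e:\,t\in\iota e}n_e(p).$$
A product of at most $k$ such functions lies in $V_{2k}$, and the last state of $\iota p$ is determined by $v(p)$. Hence $p\mapsto u(\iota p)$ lies in $V_j$, on which every member of $\Sigma$ vanishes.

**The classes are distinct.** Take a CMP with $k$ consecutive stages, each offering two parallel transitions with multipliers $1$ and $\frac12$.

First, for $k\geq1$, put reward $1$ on one transition of the last stage and $0$ elsewhere. Then $X_{2k-1}$ has an instance of value $\pm2^{1-k}$. Alternatively, put reward $0$ on all stages and append one transition of reward $1$. Then $X_{2k}$ has an instance of value $2^{-k}$.

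In both cases every instance of a later axiom has a zero factor, because there are too few stages. This proves distinctness and the uniqueness of $j$. ∎

In particular, of any two untimed indifference axioms, one implies the other on acyclic CMPs. The chain changes character immediately after additivity.

**Corollary 4.3.** *Every set $\Sigma$ of untimed indifference axioms has exactly one of the following properties.*

1. *On finite acyclic CMPs, every VNM preference satisfying $\Sigma$ is a sum of rewards from each start state, and has a memoryless optimal policy from that state.*
2. *For every $N$, some VNM preference on an acyclic CMP with $O(N)$ states satisfies $\Sigma$, and all its optimal policies distinguish $2^N$ histories that end in the same state.*

*Proof.* If $j\le2$, the first property follows from Theorem 4.2 and backward induction.

Suppose $j\ge3$. Use a chain of $2N$ diamonds, each traversed according to a fair coin. The two halves of the chain spell $N$-bit integers $x$ and $y$. The agent then picks one of two final states. Reaching the second pays $x-y+\frac12$, computed as a sum over the transitions taken. All other trajectories pay $0$.

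This utility has order at most $3$, so it satisfies $\Sigma$. An optimal policy picks the second state exactly when $x\ge y$. Any two values $x<x'$ require different decisions after $y=x'$, so they must be distinguished at the middle state. ∎

## 5 Continuing Decision Making

Call a CMP *mixing* if any two states are joined, in each direction, by trajectories of all sufficiently large lengths. Equivalently, its graph is strongly connected and aperiodic. In this section preferences are memoryless and axioms may be timed.

Table 1 lists ten forms of utility for a trajectory $\tau=t_1\cdots t_\ell$ from $s$ to $s'$. Here $\kappa$ is real, $\gamma>0$, $\phi$ is a function of states and $r$ is a function of transitions. Row E includes exponential utility, obtained with constant $\phi$ and $m=e^{r}$. The *type* of a preference is the first row that contains a rescaling of its utility.

| Type | $u(\tau)$ | Statistic of a lottery over paths |
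|---|---|---|
| Z | $0$ | none |
| G | $\phi(s')-\phi(s)$ | law of $v$ |
| T | $\kappa\ell$ | mean of $d$ |
| S | $\kappa\ell+\phi(s')-\phi(s)$ | law of $v$ and mean of $d$ |
| A | $\sum_i r(t_i)$ | mean of $n$ |
| DT | $\kappa(\gamma^\ell-1)$ | law of $d$ |
| DG | $\gamma^\ell\phi(s')-\phi(s)$ | law of $(d,v)$ |
| D | $\sum_i\gamma^{i-1}r(t_i)$ | for all $d,e$: probability of a prefix $qe$ with $d(q)=d$ |
| E | $m(\tau)\phi(s')-\phi(s)$ | law of $n$ |
| M | any solution of (1) | for all $n,e$: probability of a prefix $qe$ with $n(q)=n$ |

*Table 1. The types and their statistics.*

We first show that a utility whose loops are too uniform belongs to an early row.

**Lemma 5.1.** *Let $u$ satisfy (1) on a strongly connected CMP, and consider the loops at a state $o$.*

*(a) If loops of equal length have equal multipliers, then some rescaling has a constant multiplier $\gamma$.*

*(b) If $m\equiv1$ and loops of equal length have equal utilities, then $u$ has form S.*

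*(c) If $u(gh)=u(hg)$ for all loops $g,h$, and some loop has multiplier different from $1$, then $u(\tau)=m(\tau)\phi(s')-\phi(s)$ for some $\phi$.*

*Proof.* (a) Comparing $g^{|h|}$ with $h^{|g|}$ shows that $m(g)=\gamma^{|g|}$ for one $\gamma$ and all loops $g$. Put $\beta(s)=m(\sigma)\gamma^{-|\sigma|}$, where $\sigma$ leads from $o$ to $s$. Closing two choices of $\sigma$ by the same return path shows that $\beta$ is well defined. Rescaling by $\beta$ turns every multiplier into $\gamma$.

(b) The same argument gives $u(g)=\kappa|g|$ and the potential $\phi(s)=u(\sigma)-\kappa|\sigma|$.

(c) The maps $f_\tau(x)=u(\tau)+m(\tau)x$ satisfy $f_{\tau\sigma}=f_\tau\circ f_\sigma$. The maps of loops commute, and one of them has a unique fixed point $x_0$. So all of them fix $x_0$. For $\sigma$ from $o$ to $s$, put $\phi(s)=-f_\sigma^{-1}(x_0)$. This equals $-f_\rho(x_0)$ for any return path $\rho$, so it does not depend on $\sigma$. It follows that $f_\tau(-\phi(s'))=-\phi(s)$, as required. ∎

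**Theorem 5.2** (Transfer theorem). *A memoryless VNM preference on a mixing CMP satisfies the indifference axiom $L\approx M$ if and only if $L$ and $M$ agree on the statistic of its type.*

*Proof.* Rescaling does not affect the axiom, so assume that $u$ has the form given in its row. Type Z is immediate. For an instance $\iota$, write $x_e=u(\iota e)$ and $y_e=m(\iota e)$, and let $\ell_k$ be the length assigned to class $k$. By mixing, any assignment of states can be combined with any sufficiently large lengths.

We use the following observation. If $\psi$ is nonconstant and $\sum_v\lambda_v\psi(\iota v)=0$ for every assignment of states, then every $\lambda_v$ is zero. To see this, move one vertex at a time.

**Types G, T and S.** Here
$$u(\iota\alpha)=\kappa\sum_k\ell_k\,\alpha(d_k)+\sum_v\phi(\iota v)\,\alpha(\mathbf 1[v(p)=v]).$$
In types T and S we have $\kappa\ne0$, so varying the lengths forces $\alpha(d_k)=0$. In types G and S the potential is nonconstant, so the observation forces the laws of $v$ to agree. The formula also proves the converse.

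**Types DT and DG.** Here $\gamma\ne1$. The potential is a nonzero constant in DT and is nonconstant in DG. With $z_k=\gamma^{\ell_k}$,
$$u(\iota\alpha)=\sum_dz^d\sum_v\phi(\iota v)\,\alpha(\mathbf 1[d(p)=d,\ v(p)=v]).$$
For fixed states, $z$ ranges over a product of infinite sets. So the axiom holds exactly when every inner sum vanishes for every assignment. This is the stated condition in each of the two types.

For the remaining types, (1) gives
$$u(\iota\alpha)=\sum_ex_eP_e(y),\qquad P_e(y)=\sum_p\alpha_p\sum_{qe\text{ prefix of }p}y^{n(q)}.\tag{3}$$

**Types A and D.** Now $y_e=z_k$ for $e$ in class $k$. The statistic of A agrees exactly when all $P_e(1,\dots,1)$ vanish. That of D agrees exactly when all $P_e$ vanish as polynomials in $z$. Sufficiency follows from (3).

For necessity, fix a state $o$. There are loops $w,w'$ at $o$ of equal length and different utility. In type A this follows from Lemma 5.1(b). In type D we have $\gamma\neq1$, and Lemma 5.1(c) supplies such a pair $gh,hg$.

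Send all vertices to $o$. For each class choose $i\ge0$, and send each of its edges to either $w^iw$ or $w^iw'$. Switching one edge $e$ changes only $x_e$, so $P_e(y)=0$. This settles A. In type D, each $z_k$ independently takes infinitely many values, so the polynomials in $z$ vanish.

**Type E.** By (2), $u(\iota p)$ is a function of $n(p)$, which gives sufficiency.

Choose $o$ with $\phi(o)\ne0$. By Lemma 5.1(a), there are loops $w,w'$ at $o$ of equal length and different multiplier. The loops $w^iw'^{N-i}$, for $0\le i\le N$, have one length and $N+1$ distinct multipliers. Assign them independently to the edges. Then
$$u(\iota\alpha)=\phi(o)\sum_p\alpha_py^{n(p)}.$$
This polynomial vanishes on arbitrarily large grids, so it is zero. Hence the laws of $n$ agree.

**Type M.** The statistic agrees exactly when all $P_e$ are zero, which is sufficient by (3).

Take $w,w'$ as in type E. By Lemma 5.1(c), there are also loops with $u(gh)\ne u(hg)$. The loops $w^iw'^{N-i}gh$ and $w^iw'^{N-i}hg$ all have one length. They realize $N+1$ multipliers, each with two different utilities. Switching one edge between these two utilities shows that $P_e$ vanishes on a grid with $N+1$ values per coordinate. As $N$ is arbitrary, $P_e=0$. ∎

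Order the types as in Figure 1, and let ${\downarrow}Y$ be the class of preferences of type at most $Y$.

**Theorem 5.3** (Fourteen classes). *Sets of indifference axioms define exactly fourteen classes of memoryless VNM preferences on mixing CMPs. They are the ten classes ${\downarrow}Y$ and the four unions*
$${\downarrow}\mathrm S\cup{\downarrow}\mathrm{DT},\qquad{\downarrow}\mathrm A\cup{\downarrow}\mathrm{DT},\qquad{\downarrow}\mathrm A\cup{\downarrow}\mathrm{DG},\qquad{\downarrow}\mathrm D\cup{\downarrow}\mathrm E.$$
*Each of them is defined by a single axiom.*

*Proof.* We first check that the statistic of a type determines those below it. For the steps from M to E and from D to DG, the probability of stopping at a value of $n$, or of $(d,v)$, is the probability of reaching it minus the probability of leaving it. Both are sums of the given prefix probabilities, except that the initial value is reached with probability $1$. The other steps follow from summation and (2).

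By Theorem 5.2, the types satisfying a set of axioms therefore form a nonempty downward-closed set. This set contains S whenever it contains G and T.

The incomparable pairs of types are
$$\mathrm{(G,T),\ (G,DT),\ (S,DT),\ (A,DT),\ (A,DG),\ (D,E)},$$
and no three types are pairwise incomparable. The first two pairs cannot be the maximal types of a class, because S would be missing. This leaves the fourteen sets listed.

We now define each of them. Let $a,b$ be edges of equal duration from the root to two distinct new vertices. Let $w,w',g,h$ be loop edges at the root, with $w,w'$ of equal duration. There are no other duration constraints. Comparing the statistics gives the following table.

| Type $Y$ | Test axiom | Maximal types that satisfy it |
|---|---|---|
| G | $a-b$ | DT |
| T | $g-\epsilon$ | G |
| A | $w-w'$ | DG |
| DT | $(g-\epsilon)^2$ | A |
| DG | $(g-\epsilon)(a-b)$ | A, DT |
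| D | $gh-hg$ | E |
| E | $(w-w')(g-\epsilon)$ | D |
| M | $(w-w')(gh-hg)$ | D, E |

The test of $Y$ fails exactly for the types at or above $Y$. So each of the fourteen sets is defined by the tests of the types it omits. No test is needed for S, since a set that omits S also omits G or T. By Section 3, the tests combine into one axiom.

Finally, every type occurs. On one state with two transitions, take $\kappa=1$, $\gamma=\frac12$, $\phi=1$, $r=(1,0)$ and $m=(1,\frac12)$, as needed in rows T, A, DT, D, E and M. For G, S and DG, use two states with all four transitions and $\phi=(0,1)$. Each example fails the test of its row, and the example for S fails those of G and T. So none of them belongs to an earlier row. ∎

Without durations, only one level is missing between the classes of Shakerinava and Ravanbakhsh.

**Axiom 5.4** (Order-obliviousness). For all loops $g,h$ at the same state, $gh\approx hg$.

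**Corollary 5.5.** *Sets of untimed indifference axioms define exactly five classes of memoryless VNM preferences on mixing CMPs. Up to rescaling, they are*
$$\text{indifferent}\subset\text{path-oblivious}\subset\text{additive}\subset\text{order-oblivious}\subset\text{memoryless}.$$
*The order-oblivious utilities are those of form A or E, up to rescaling.*

*Proof.* In an untimed pattern, $d=n$. By (2), the statistics then coincide within each of the groups $\{\mathrm{T,S,A}\}$, $\{\mathrm{DT,DG,E}\}$ and $\{\mathrm{D,M}\}$. Only ${\downarrow}\mathrm Z,{\downarrow}\mathrm G,{\downarrow}\mathrm A,{\downarrow}\mathrm E,{\downarrow}\mathrm M$ remain. They are defined by $X_0$, $g-\epsilon$, $(g-\epsilon)^2$, $gh-hg$ and $0$, respectively. ∎

**Example 5.6.** Suppose that a memoryless agent on a mixing CMP always has $gg\approx\frac23g+\frac13gggg$. The two sides have the same mean count and different laws. This one rule about repeating a loop is therefore equivalent to additivity, up to rescaling. Similarly, $ghhg\approx hggh$ is equivalent to order-obliviousness.

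## 6 Related Works

The closest work is Shakerinava and Ravanbakhsh (2022). Their appendix already restates additivity and path-obliviousness through indifferences, one of which they trace to Meyer (1976). Pitis (2019) and Bowling et al. (2023) give other derivations of rewards with variable discounting. Shakerinava et al. (2025) drop continuity, and Haskell (2026) treats history-dependent recursive preferences. These works find the representation for chosen axioms. We know of no earlier classification that ranges over the axioms themselves.

The utility forms that appear here are classical. Fishburn (1967) relates conditions on marginals to sums of interaction terms, which is the analogue of the equivalence of (2) and (3) in Theorem 4.2. The new part of that theorem is that every untimed indifference axiom is equivalent to some $X_j$. Fishburn and Farquhar (1982) study a different hierarchy, based on utility independence. The alternative between additive and multiplicative utility on product spaces goes back to Pollak (1967) and Keeney (1974). Howard and Matheson (1972) studied exponential utility in Markov decision processes.

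Classifying structures by their identities is the program of Birkhoff (1935), and identities on paths are used by Tilson (1987). Our alternating sums adapt the usual linearization of polynomial identities. The telescoping argument and the polynomials in (3) are forms of the free differential calculus of Fox (1953). Lemma 5.1 uses standard facts about potentials and commuting affine maps.

## 7 Discussion

The results show that the usual objectives do not depend on a fortunate choice of axioms. With a finite horizon, additivity is the weakest untimed indifference axiom that guarantees memoryless optimal policies. In continuing problems, any untimed axiom that restricts memoryless preferences at all forces order-obliviousness, and so excludes type D.

Constant discounting becomes expressible once durations can be compared, but its rate does not. An axiom satisfied by one preference of type D is satisfied by every reward function at every discount factor. The temporal $\gamma$-indifference axiom of Bowling et al. (2023) can fix a rate because it refers to single transitions, which supplies a unit of time.

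The hypotheses cannot simply be dropped.

- **Memorylessness in Section 5.** On one state, $u(\tau)=|\tau|^\theta$ satisfies $(gg-\epsilon)-2^\eta(g-\epsilon)$ exactly when $\eta=\theta$. This gives a continuum of classes.
- **Untimed axioms in Section 4.** Replacing $gg$ by two consecutive edges of equal duration gives the same continuum on an acyclic CMP.
- **Aperiodicity.** Take a directed cycle of length $q\ge2$ with an injective potential. The axiom $a_1\cdots a_k-\epsilon$, with all durations equal, holds exactly when $q$ divides $k$. This gives infinitely many classes.

We have not classified axioms on CMPs that have both loops and irreversible transitions, or axioms that assert a weak preference in place of an indifference. Both are natural next questions.

## A Comparisons Across Start States

Shakerinava and Ravanbakhsh also rank lotteries whose trajectories start in different states. To match their setting, drop the root from an untimed pattern and allow paths to start anywhere. We call the resulting axioms *unrooted*. Empty paths have utility zero, so we omit them from $\alpha$.

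Rescaling now matters. Let the type of $u$ be the first row below that contains $u$ itself, where $\beta>0$. For $v\ne v'$, let $J(v,v')$ be the total $\alpha$-weight of the paths from $v$ to $v'$. Call $J$ *balanced* if inflow equals outflow at every vertex.

| Type | $u(\tau)$ | Condition on $\alpha$ |
|---|---|---|
| Z | $0$ | none |
| G₀ | $\phi(s')-\phi(s)$ | $J$ is balanced |
| Q | $\kappa\beta(s)(\beta(s')-\beta(s))$ | $J$ is balanced and antisymmetric |
| G | $\beta(s)(\phi(s')-\phi(s))$ | $J=0$ |
| A₀ | $\sum_ir(t_i)$ | $\sum_p\alpha_pn(p)=0$ |
| A | $\beta(s)\sum_ir(t_i)$ | as for A₀, separately for each start vertex |
| E₀ | $\kappa(m(\tau)-1)$ | each count vector $n\ne0$ has weight zero |
| E | $m(\tau)\phi(s')-\phi(s)$ | as for E₀, separately for each start vertex |
| M | any solution of (1) | all $P_e$ in (3) are zero |

Order these types by
$$\mathrm{Z<G_0<Q<G<A<E<M},\qquad\mathrm{G_0<A_0<A},\qquad\mathrm{G,A_0<E_0<E}.$$

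**Theorem A.1.** *A memoryless VNM preference on a strongly connected CMP satisfies an unrooted axiom if and only if the condition of its type holds. Sets of such axioms define exactly twelve classes: the nine classes ${\downarrow}Y$ and*
$${\downarrow}\mathrm Q\cup{\downarrow}\mathrm A_0,\qquad{\downarrow}\mathrm G\cup{\downarrow}\mathrm A_0,\qquad{\downarrow}\mathrm A\cup{\downarrow}\mathrm E_0.$$

The three classes of Shakerinava and Ravanbakhsh are ${\downarrow}\mathrm G_0$, ${\downarrow}\mathrm A_0$ and ${\downarrow}\mathrm M$.

*Proof.* Sufficiency follows by substituting each form into $u(\iota\alpha)$. For necessity, we again use the observation about nonconstant functions from the proof of Theorem 5.2.

In types G₀, Q and G, the axiom reads
$$\sum_{v\ne v'}J(v,v')\,\beta(\iota v)\big(\phi(\iota v')-\phi(\iota v)\big)=0.$$
For G₀ we have $\beta=1$, and the observation gives balance. Otherwise, take one difference $\Delta$ in the state $\iota v$ and another, $\Delta'$, in $\iota v'$. This yields
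$$J(v,v')\,\Delta\beta\,\Delta'\phi+J(v',v)\,\Delta\phi\,\Delta'\beta=0.$$
In type G, $\beta$ is nonconstant and $\phi$ is not an affine function of it. The increments $(\Delta\beta,\Delta\phi)$ therefore span the plane, so $J=0$. In type Q we have $\phi=\kappa\beta$, so $J$ is antisymmetric. The axiom then reduces to $\sum_v\beta(\iota v)^2\sum_{v'}J(v,v')=0$, which gives balance.

In types A₀ and A, some loop has nonzero total reward, since otherwise $r$ is a potential difference. Inserting this loop varies the reward of one edge while keeping its endpoints. Hence
$$\sum_p\alpha_p\,n_e(p)\,\beta(\iota(\text{start of }p))=0$$
for every edge and every assignment. The function $\beta$ is constant in A₀ and nonconstant in A, which gives the two conditions.

In the last three types, some loop $w$ has $m(w)\ne1$. Otherwise the proof of Lemma 5.1(a) puts $u$ in row A. So for fixed states, the $y_e$ independently take infinitely many values.

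In E₀ and E, the coefficient of $y^n$, for $n\ne0$, is $\sum_{p:\,n(p)=n}\alpha_p\phi(\iota v(p))$, and it must vanish. Here $\phi$ is a nonzero constant in E₀ and is nonconstant in E. Given $n$, the first and last vertices determine each other, so both conditions follow. In M, Lemma 5.1(c) gives loops with $u(gh)\neq u(hg)$. The loops $w^igh$ and $w^ihg$ then force $P_e=0$ as before.

Each condition implies those below it, by summation and flow conservation. For the step from M to E, note that the counts of a prefix and its next edge determine its start. Thus every definable class is downward closed. The only incomparable pairs are the three in the statement, so there are at most twelve classes.

For the converse, let $a,b,c$ form a directed triangle, with reverse edges $\bar a,\bar b,\bar c$, and let $g,h$ be loop edges at one vertex. By the conditions above, each of the following axioms fails exactly for the types at or above its label.

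| Type | Test axiom |
|---|---|
| G₀ | $a$ |
| Q | $a+\bar a-a\bar a$ |
| G | $(a+b+c-abc)-(\bar a+\bar b+\bar c-\bar c\bar b\bar a)$ |
| A₀ | $g$ |
| A | $a\bar a-\bar aa$ |
| E₀ | $gg-2g$ |
| E | $(a\bar a)^2-2a\bar a-(\bar aa)^2+2\bar aa$ |
| M | $gh-hg$ |

These tests define all twelve downward-closed sets. On the complete directed graph with three states, each test has an instance whose value is a nonzero polynomial in the parameters of its row. So every type occurs, and the twelve classes are distinct. ∎
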